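# How Close Can a Chessboard Distribution Come to the Boundary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Henderson showed that a chessboard copula with $n$ equal intervals per axis stays at relative distance at least $1/n^2$ from the boundary of the set of feasible covariance matrices, and conjectured the same for general marginals and grids. For marginals with densities and finite variances, we prove a lower bound of order $n^{-2}$ in each fixed dimension $d$. The conjecture itself fails, even for uniform marginals: for $n\ge 8$ the least distance is then of order $1/(n^2\sqrt d)$, up to a factor $\log d$. For a common marginal with a density and a finite moment of order above two, a bound $c/n^2$ with $c>0$ free of $d$ holds if and only if the centered marginal is a normal scale mixture.

## 1 Introduction

A chessboard distribution models a random vector with given marginals and covariances. Each axis is cut into $n$ intervals, probabilities are assigned to the resulting cells, and the components are made independent within each cell. Ghosh and Henderson (2002) find the probabilities by a linear program with about $n^d$ variables, so it matters how small $n$ can be.

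Ghosh and Henderson (2004, Theorem 7) give an obstruction. For uniform marginals and equal intervals, the off-diagonal covariances of any chessboard can be multiplied by $1+n^{-2}$ and remain feasible. A matrix at relative distance $\varepsilon$ from the boundary therefore needs $n\ge\varepsilon^{-1/2}$. Proposition 5.1 of Wang and Zhang (2026) yields the exact factor $1+1/(n^2-1)$ in the same setting.

Ghosh and Henderson close by conjecturing that their theorem survives when the marginals merely have densities and finite variances, and the cut points are free. We know of no earlier result on this question. Writing $\gamma(n,d)$ for the best quantity that can replace $n^{-2}$, we prove the following.

- For all such marginals, $\gamma(n,d)\ge c/(dn^2)$, with an explicit $c$ depending on the marginals. This bound is sharp up to an absolute constant for suitable marginals, when $n\ge8$ and $d$ is large.
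- For uniform marginals and $n\ge8$,
$$\frac{c}{n^2\sqrt d}\le\gamma(n,d)\le\frac{C\log d}{n^2\sqrt d}.$$
In high dimension, eight unequal intervals per axis thus suffice to come arbitrarily close to the boundary.
- For a common centered marginal with a density and a finite moment of order above two, $\inf_{n,d}n^2\gamma(n,d)>0$ exactly when the marginal is a normal scale mixture.

Section 2 fixes notation and Section 3 proves the lower bounds. Section 4 constructs chessboards near the boundary, and Section 5 proves the characterization of normal scale mixtures.

## 2 Chessboard Distributions and Their Clearance

Throughout, $n,d\ge2$, and the marginals have densities, mean zero and finite variances. We identify a covariance matrix with its off-diagonal part. The set $\Omega$ of feasible matrices contains $0$. It is convex by mixing, and compact by tightness and uniform integrability.

A *grid of size $n$* partitions each axis into at most $n$ intervals. A random vector $X$ with the given marginals is a *chessboard* on the grid if, given its cell, its components are independent and follow the marginals restricted to the sides of that cell. If $Y_i$ is the mean of $X_i$ given its interval, then $\Sigma_{ij}=EY_iY_j$ for $i\ne j$.

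**Definition 1** The *clearance* $\gamma(n,d)$ is the largest $\varepsilon\ge0$ such that $(1+\varepsilon)\Sigma\in\Omega$ for the covariance matrix $\Sigma$ of every chessboard on every grid of size $n$.

The clearance is nonincreasing in $n$. For a common marginal it is also nonincreasing in $d$, since one can append independent components.

We write $V\le_{cx}V'$ if $E\varphi(V)\le E\varphi(V')$ for all convex $\varphi$, and use three known facts.

- **(C1)** $V\le_{cx}V'$ if and only if some coupling has $E[V'\mid V]=V$ (Strassen 1965).
- **(C2)** For equal means, $V\le_{cx}V'$ if and only if the quantile functions satisfy $\int_u^1q_V\le\int_u^1q_{V'}$ for all $u$ (Shaked and Shanthikumar 2007, Section 3.A).
- **(C3)** If $V$ is uniform on an interval, $Z\le_{cx}V$ and $L\ge3$, then $Z$ is distributed as the average of $L$ suitably dependent copies of $V$ (Mao, Wang and Wang 2019).

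## 3 Limits on Modeling Power

Let $\sigma^2$ be the largest marginal variance. Let $\ell(p)$ be the infimum of the Lebesgue measures of sets that have probability at least $p$ under some marginal. By absolute continuity, $\ell(p)>0$ for $p>0$.

**Theorem 1** *(a) For any marginals with densities and finite variances,*
$$\gamma(n,d)\ge\frac{\ell(1/8)^2}{100\,\sigma^2\,d\,n^2}.$$
*(b) If the marginals are supported in $[-b,b]$ and have densities at most $K$, then*
$$\gamma(n,d)\ge\frac1{(640\,bK)^2\,n^2\sqrt d}.$$

Like Ghosh and Henderson, we modify the distribution inside the cells. The new difficulty is that every cell may be very thin in some directions. The use of a matching to bound a quadratic form appears in Charikar and Wirth (2004).

**Proof:** Fix a chessboard with covariance matrix $\Sigma$. For symmetric $A$ with zero diagonal, put $A\bullet\Sigma=\sum_{i,j}A_{ij}\Sigma_{ij}$ and
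$$H=\max_{\Sigma'\in\Omega}A\bullet\Sigma'\ge0,\qquad G=H-A\bullet\Sigma,\qquad M(A)=\max_{x\in[-1,1]^d}x^TAx.$$
If $G\ge\varepsilon H$ for every $A$, then $(1+\varepsilon)\Sigma\in\Omega$ by separation.

For each interval of axis $i$, consider the conditional mean absolute deviation of $X_i$ from its conditional median. Let $w_i$ be its value for the interval containing $X_i$. The two equally likely halves of that interval have means $Y_i\pm w_i$.

Put $t_p=\ell(p/2)/(5n)$. By Markov's inequality, an interval with deviation below $t_p$ has at least half its mass within $2t_p$ of its median. These neighborhoods have total length at most $4nt_p<\ell(p/2)$. Hence
$$P(w_i<t_p)\le p.\tag{1}$$

Given the cell, choose any $z$ with $|z_i|\le w_i$, and toss a fair sign $\tau$. Independently for each $i$, redraw $X_i$ from the upper half of its interval with probability $(1+\tau z_i/w_i)/2$, and otherwise from the lower half. This preserves the marginals and adds $Ez_iz_j$ to $\Sigma_{ij}$. Let $S_p=\{i:w_i\ge t_p\}$, and let $A_S$ be the principal submatrix on $S$. Optimizing $z$ gives
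$$G\ge t_p^2\,EM(A_{S_p}).\tag{2}$$

Put $\mu=EM(A_{S_{1/4}})$. Build a matching by repeatedly pairing the two unmatched indices with the largest $|A_{ij}|$. Let $\lambda_i$ be that value for the pair containing $i$, or $0$ if $i$ is left over. Then
$$|A_{ij}|\le\lambda_i+\lambda_j,\qquad\sum_i\lambda_i\le2\mu.\tag{3}$$
The first inequality follows from the greedy rule. For the second, give each matched pair inside $S$ signs with $x_ix_jA_{ij}\ge0$, flip the pairs independently at random, and set the other coordinates to zero. This shows that $M(A_S)$ is at least $2\sum|A_{ij}|$, summed over those pairs. By (1), each pair lies in $S_{1/4}$ with probability at least $1/2$.

Now $H\le\sigma^2\sum_{i,j}|A_{ij}|\le4\sigma^2d\mu$, and (2) with $p=1/4$ proves (a).

For (b), write $M=M(A)$. We have $H\le b^2M$ and $t_p\ge p/(10Kn)$. If $\mu\ge M/\sqrt d$, then (2) with $p=1/4$ suffices.

Otherwise let $x$ attain $M$. Every $x_i(Ax)_i$ is nonnegative, since changing the sign of $x_i$ cannot increase the value. Take $p=d^{-1/4}/16$ and let $T$ be the complement of $S_p$. By Markov's inequality, with probability at least $1/4$,
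$$|T|\le4pd,\qquad\sum_{i\in T}\lambda_i\le8p\mu,\qquad\sum_{i\in T}x_i(Ax)_i\le4pM.$$
On this event, setting $x_i=0$ on $T$ and using (3) gives
$$M(A_{S_p})\ge M-8pM-64p^2d\mu\ge M/4.$$
So $G\ge t_p^2M/16$ by (2), which proves (b). ∎

The dimension plays no role when positive semidefiniteness is the only constraint. For a common marginal of variance one, let $D_n$ be the infimum of $E(X_1-Y_1)^2$ over partitions into at most $n$ intervals.

**Proposition 2** *Suppose that the marginals are equal, with variance one, and that every $d\times d$ correlation matrix is feasible. Then*
$$\gamma(n,d)=\frac{D_n}{1-D_n}\ge\frac{3\,\ell(1/8)^2}{100\,n^2}.$$

**Proof:** The full covariance matrix of $Y$ has diagonal entries at most $1-D_n$. So $\Sigma/(1-D_n)$, completed with a unit diagonal, is positive semidefinite. Conversely, chessboards with $Y_1=Y_2$ have $\Sigma_{12}$ arbitrarily close to $1-D_n$. Finally, $E(X_1-Y_1)^2\ge Ew_1^2\ge\frac34t_{1/4}^2$ by (1). ∎

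For uniform marginals the hypothesis holds when $d\le9$ (Devroye and Letac 2015), and $D_n=n^{-2}$. Thus $\gamma(n,d)=1/(n^2-1)$ in those dimensions, and unequal intervals bring no gain.

## 4 Constructing a Chessboard Near the Boundary

**Theorem 3** *There is an absolute constant $C$ with the following properties.*

*(a) For uniform marginals, $\gamma(n,d)\le C\log d/(n^2\sqrt d)$ for all $n\ge8$ and $d\ge2$.*

*(b) For every sufficiently large $d$ there is a common marginal density on $[-1,1]$, with $\ell(1/8)\ge1/5$, such that $\gamma(n,d)\le C/(dn^2)$ for all $n\ge8$.*

We group the components into blocks and build a quadratic form in the block averages. In each occupied cell, a few blocks lie in very thin intervals at an end of the range. Once those blocks are fixed the form is concave, so little can be gained from the freedom left in the others.

Let $r$ exceed a sufficiently large absolute constant, and put
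$$p=6^{-r},\quad t=1-2p,\quad 0<h\le p,\quad J=[t,t+2h],\quad m=t+h,\quad\Lambda=20r.$$
The marginal $F$ has density $1/2$ on $[-t,t]$, and spreads mass $p$ uniformly on each of $J$ and $-J$. For $h=p$ it is uniform on $[-1,1]$.

### The quadratic form

Consider tuples $W=(w^1,\dots,w^r)$, where each $w^l\in\mathbb R^3$ has coordinate sum zero. Set
$$N(W)=\frac1{2r}\sum_l|w^l|^2.$$
A *label* $\omega$ chooses, for each $l$, an ordered pair $(i_l,j_l)$ of distinct elements of $\{1,2,3\}$. It defines two linear coordinate systems $y^\omega,\zeta^\omega\in\mathbb R^{2r}$ for $W$:
$$y_{2l-1}=w^l_{i_l},\qquad y_{2l}=-w^l_{j_l},\qquad\zeta_s=\tfrac25\langle y\rangle+\tfrac35y_s.$$
Here $\langle\cdot\rangle$ averages over the $2r$ coordinates, and operations inside it are coordinatewise. Write $s'$ for the partner of $s$ in its pair $\{2l-1,2l\}$. Direct calculation gives
$$N=\frac1r\sum_l\left(y_{2l-1}^2-y_{2l-1}y_{2l}+y_{2l}^2\right)=\langle\zeta\,P\zeta\rangle,$$
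where
$$9(P\zeta)_s=25(2\zeta_s-\zeta_{s'})-16\langle\zeta\rangle.\tag{4}$$
The symmetric operator $P$ has eigenvalue $1$ on constant vectors and $\kappa=25/3$ on vectors with $\zeta_{s'}=-\zeta_s$. Its remaining eigenvalue is $25/9$.

Let $\mathcal C$ be the cone of those $\zeta$ for which $y_s\le2y_{s'}$ for all $s$. On $\mathcal C$ we have $y\ge0$ and $2\zeta_s-\zeta_{s'}\ge\frac25\langle\zeta\rangle$, so
$$(P\zeta)_s\ge-\tfrac23\langle\zeta\rangle.\tag{5}$$
If $i_l$ and $j_l$ index a largest and a smallest entry of $w^l$ for each $l$, then $\zeta^\omega(W)\in\mathcal C$.

Reversing all pairs of a label replaces $\zeta_s$ by $-\zeta_{s'}$. We keep one label from each such opposite pair, obtaining a set $\mathcal L$ of $6^r/2$ labels. For every $W$ there is then an $\omega\in\mathcal L$ with $\zeta^\omega(W)\in\mathcal C\cup(-\mathcal C)$.

For $z=(z^\omega)_{\omega\in\mathcal L}\in\mathbb R^k$, where $k=r6^r$, define
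$$Q(z)=\max_W\Big\{N(W)-\Lambda\sum_{\omega\in\mathcal L}\big\langle(\zeta^\omega(W)-z^\omega)^2\big\rangle\Big\}.\tag{6}$$
Since $\Lambda>\kappa$, the expression is strictly concave in $W$, and $Q$ is a quadratic form. Also $Q(z)\le0$ whenever some $z^\omega=0$. In particular, the diagonal coefficients of $Q$ are nonpositive.

Put $\kappa_1=\Lambda/(\Lambda-1)$ and $\kappa_2=\kappa\Lambda/(\Lambda-\kappa)\le9$, and define
$$\pi(u)=\kappa_1m^2+2\kappa_1m(u-m)+\kappa_2(u-m)^2,$$
$$\psi(u)=\pi(\max\{|u|,t\})-\pi(t).$$
As $\pi$ increases on $[t,\infty)$, the function $\psi$ is convex and nonnegative.

**Lemma 4** *If all $|z^\omega_s|\le t+2h$, then $Q(z)\le\pi(t)+\sum_{\omega\in\mathcal L}\langle\psi(z^\omega)\rangle$.*

**Proof:** It suffices to show that, for $v\in J^{2r}$ and $\zeta\in\mathcal C$,
$$N(\zeta)-\Lambda\langle(\zeta-v)_+^2\rangle\le\langle\pi(v)\rangle.\tag{7}$$
Indeed, given $W$, retain in (6) only a label with $\pm\zeta^\omega(W)\in\mathcal C$, and apply (7) with $v_s=\max\{|z^\omega_s|,t\}$.

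The left side of (7) attains its maximum on $\mathcal C$, since $\zeta\ge0$ there and $\Lambda>\kappa$. Let $\zeta$ be a maximizer and $\zeta_s$ its largest coordinate. Multiplying $y_s$ and $y_{s'}$ by $1-u$, for small $u>0$, keeps us in $\mathcal C$. At $u=0$ it reduces $N$ at rate at most $2y_s^2/r$. It reduces the penalty at rate at least $\frac35y_s\Lambda(\zeta_s-v_s)_+/r$. If $y_s=0$ then $\zeta=0$, so in all cases maximality gives
$$\Lambda(\zeta_s-v_s)_+\le\tfrac{10}3y_s\le6\zeta_s.$$
Thus $\zeta_s\le1+O(1/r)$.

All coordinates of $\hat\zeta=\max\{\zeta,v\}$ are therefore $1+O(1/r)$. By (4) and (5), all coordinates of $P(\hat\zeta+\zeta)$ are at least $1/3-O(1/r)>0$. Hence
$$N(\hat\zeta)-N(\zeta)=\langle(\hat\zeta-\zeta)\,P(\hat\zeta+\zeta)\rangle\ge0.$$
Since $(\zeta-v)_+=\hat\zeta-v$, the left side of (7) is at most
$$q(v)=\max_{\hat\zeta\in\mathbb R^{2r}}\{N(\hat\zeta)-\Lambda\langle(\hat\zeta-v)^2\rangle\}.$$
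The form $q$ arises from $N$ by replacing each eigenvalue $\lambda$ by $\lambda\Lambda/(\Lambda-\lambda)$. Its eigenvalue on constants is $\kappa_1$ and its largest is $\kappa_2$. Expanding about the constant vector $m$ gives $q(v)\le\langle\pi(v)\rangle$. ∎

### Filling the blocks

Put $\delta=1/(10r)\le0.01$.

**Lemma 5** *Let $Z$ be symmetric, with $|Z|\le1-\delta$, $P(|Z|>0.62)\le\delta$ and $P(|Z|>0.1)\le0.7$. Let $L\ge2/\delta$ and $\nu\ge1$ be integers. There are a partition of $[-1,1]$ into at most $6\nu$ intervals and a randomized choice of $L$ of its intervals given $Z$, repetitions allowed, with the following property. If $U_1,\dots,U_L$ are drawn independently and uniformly from the chosen intervals, then each $U_i$ is uniform on $[-1,1]$, and their average satisfies*
$$E(\bar U-Z)^2\le\frac5{L\nu^2}.$$

**Proof:** Cut $[-1,1]$ at $0$, $\pm0.3$ and $\pm(1-\delta)$. Let $U$ be uniform on $[-1,1]$ and let $Y_0$ be the midpoint of its interval. The hypotheses make $|Z|$ stochastically smaller than $(1-\delta/2)|Y_0|$. By symmetry,
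$$Z\le_{cx}(1-\delta/2)Y_0.\tag{8}$$

Suppose first that $\nu^2\le L$. Cut each of the six intervals into $\nu$ equal parts, and let $Y$ be the new midpoint variable. By (8) and (C1) we may arrange that $E[Y\mid Z]=Z$. Let $q$ be the conditional quantile function of $Y$ given $Z$. Choose the intervals with midpoints $q((j-\Theta)/L)$, $j=1,\dots,L$, in random order, where $\Theta$ is an independent uniform variable on $(0,1)$.

Each chosen midpoint has the law of $Y$. Their average is a Riemann sum of the monotone function $q$, so it is within $2/L$ of $Z$. Thus $E(\bar U-Z)^2\le4/L^2+1/(L\nu^2)$, as required.

If $\nu^2>L$, cut instead at $\pm(1-j^2/\nu^2)$, $j=0,\dots,\nu$, and let $Y$ be the midpoint variable. We claim that
$$V:=(1-\nu^{-2})U\le_{cx}Y.$$
At level $(1+x)/2$, the integral in (C2) is $(1-x^2)/4$ for $U$. For $Y$ it is the linear interpolant of this function at the cut points. So we need $(x-a)(b-x)\le\nu^{-2}(1-x^2)$ on each interval $[a,b]$. By symmetry take $x\ge0$, and put $v=\nu^2(1-x)$. The claim follows from
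$$(v-j^2)\big((j+1)^2-v\big)=v-\big(v-j(j+1)\big)^2\le v.$$

Since $\nu^{-2}\le\delta/2$, (8) gives $Z\le_{cx}V$. By (C3), write $Z$ as the average of copies $V_1,\dots,V_L$ of $V$. Using (C1), choose the midpoints conditionally independently, with conditional means $V_i$. Then
$$E(\bar U-Z)^2=\frac{EU^2-EV^2}{L}\le\frac1{L\nu^2}.\qquad∎$$

**Proof of Theorem 3:** Take $k$ blocks, indexed by $(\omega,s)$, each with $L\ge400k$ components. For any vector $X'$ with marginals $F$, Lemma 4 and Jensen's inequality show that its vector of block averages satisfies
$$EQ(\bar X')\le\pi(t)+\frac{6^r}2\int\psi\,dF=\kappa_1m^2+\frac{\kappa_2h^2}3=:q^*.\tag{9}$$
We construct a chessboard that nearly attains this bound.

Let $\nu=\lfloor n/8\rfloor$, and cut each of $J$ and $-J$ into $\nu$ equal intervals. Independently choose a uniform label $\omega\in\mathcal L$, a fair sign $\tau$, and a number $\xi$ such that $m+\xi$ is a uniformly chosen midpoint in $J$. Set
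$$z^\omega_s=\tau\big(m+(-1)^s\xi\big),$$
and define $W^*$ by
$$\zeta^\omega_s(W^*)=\tau\big(\kappa_1m+(\kappa_2/\kappa)(-1)^s\xi\big).$$
For the other labels set $z^{\omega'}=\zeta^{\omega'}(W^*)$. At this $z$ and $W^*$, the expression in braces in (6) equals $\kappa_1m^2+\kappa_2\xi^2$. Its mean is $q^*-\kappa_2h^2/(3\nu^2)$.

Fix a block $(\omega',s)$. We check that, given $\omega\ne\omega'$, the variable $Z=z^{\omega'}_s/t$ satisfies the hypotheses of Lemma 5. It is symmetric because of $\tau$.

Entrywise, $W^*=\kappa_1mu+O(h)$, where $u=\tau(e_{i_l}-e_{j_l})_{l\le r}$. Before conditioning, the $r$ parts of $u$ are independent and uniform on their six possible values. Hence $y=y^{\omega'}(u)$ has $y_s$ uniform on $\{-1,0,1\}$. Also $\langle y\rangle$ is an average of $r$ independent symmetric variables with values in $\{\pm1,\pm\frac12\}$.

If $\omega\ne\omega'$, then $|\langle y\rangle|\le1-1/(2r)$, so
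$$|Z|\le\kappa_1\Big(1-\frac1{5r}\Big)+O(6^{-r})\le1-\delta.$$
Moreover $Z=\frac25\langle y\rangle+\frac35y_s+O(1/r)$. By Hoeffding's inequality, $P(|\langle y\rangle|>0.01)$ is exponentially small in $r$, as is $P(\omega=\omega')=2p$. The two probability conditions follow for large $r$.

Now place every component of block $(\omega,s)$ in the interval with midpoint $z^\omega_s$. Choose the intervals of the other blocks by Lemma 5, scaled to $[-t,t]$. Given all these choices, draw the components independently and uniformly from their intervals. This gives a chessboard $X$ with marginals $F$ and at most $8\nu\le n$ intervals per axis.

Evaluate (6) at $\bar X$ with $W=W^*$. Each block average differs from its target in $z$ by at most $5/(L\nu^2)$ in mean square. In the blocks of the chosen label, the difference has conditional mean zero. Since $\Lambda/(2r)=10$,
$$EQ(\bar X)\ge q^*-\Delta,\qquad\Delta=\frac{3h^2+50k/L}{\nu^2}\le\frac14.\tag{10}$$

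Write $Q(\bar x)=x^TAx+\sum_ia_ix_i^2$, where $A$ has zero diagonal and all $a_i\le0$. The mean of the second term depends only on $F$. So the covariance matrix of $X$ satisfies $A\bullet\Sigma\ge q^*-\Delta\ge1/2$. If $(1+\varepsilon)\Sigma$ is feasible, then (9) and (10) give $\varepsilon\,A\bullet\Sigma\le\Delta$. Therefore
$$\gamma(n,d)\le2\Delta=O\big(n^{-2}(h^2+k/L)\big)\qquad\text{for }d\ge kL.$$

Take $L=\lfloor d/k\rfloor$. For (a), let $h=p$ and choose $r$ with $36^r\le\sqrt d/\log d<36^{r+1}$. Both $h^2$ and $k/L$ are then $O(\log d/\sqrt d)$, and our requirements on $r$ and $L$ hold for large $d$. The remaining dimensions are covered by $\gamma(n,d)\le\gamma(n,2)=1/(n^2-1)$.

For (b), fix $r$ and take $h=p/\sqrt d$. Both terms are now $O(1/d)$, and $\ell(1/8)\ge1/4-4p\ge1/5$. ∎

These grids are the same on every axis and have mesh $O(1/n)$. Requiring the mesh to tend to zero, as Ghosh and Henderson do, therefore does not rescue the conjecture.

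## 5 General Marginals in High Dimension

Let all marginals equal $F$, with density $f$, mean zero and variance one. We call $F$ a *normal scale mixture* if it is the law of $SG$, where $G$ is standard normal and $S\ge0$ is independent of $G$.

**Theorem 6** *(a) If $F$ is a normal scale mixture, then $\gamma(n,d)=D_n/(1-D_n)\ge c_F/n^2$ for all $n$ and $d$, with $c_F>0$.*

*(b) If $F$ is not a normal scale mixture and has a finite absolute moment of order $2+\beta$ for some $\beta>0$, then*
$$\lim_{n\to\infty}n^2\inf_d\gamma(n,d)=0.$$

Part (a) follows from Proposition 2, since multiplying a normal vector by $S$ realizes any correlation matrix. For (b), we show that a clearance valid in all dimensions must come from a random linear combination of independent copies. We then show that this combination is close to a single copy, and choose a grid on which such combinations gain almost nothing.

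From now on $X,X_1,X_2,\dots$ are independent with law $F$. Given a partition of the line, $Y_k$ is the mean of $X_k$ given its interval. For a random vector $a\in\mathbb R^N$, always independent of these variables, write $a\cdot X=\sum a_kX_k$, and similarly $a\cdot Y$.

A *test function* $\varphi$ has a Lipschitz derivative, with Lipschitz constant $\|\varphi''\|$. For centered variables we use the metric of Zolotarev (1976),
$$\zeta_2(V,V')=\sup_{\|\varphi''\|\le1}|E\varphi(V)-E\varphi(V')|.$$
Elementary Taylor estimates give
$$\zeta_2(V,V')\le\tfrac12\|V-V'\|_2\,(\|V\|_2+\|V'\|_2),\tag{11}$$
$$\zeta_2(V+R,V)\le\tfrac12ER^2\quad\text{if }E[R\mid V]=0.\tag{12}$$

**Lemma 7** *Suppose $0<\varepsilon\le\inf_d\gamma(n,d)$. Fix a partition into at most $n$ intervals for which $Y_1$ is not constant. For every $\eta>0$ there is a random vector $a$ with $E|a|^2=1+\varepsilon$ such that, for all convex test functions,*
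$$E\varphi(a\cdot Y)\le E\varphi(X)+\eta\|\varphi''\|.$$

The proof combines the replication of components in Wang and Zhang (2026, Proposition 4.1), the rank decomposition of Wang, Wang and Wang (2019), and a coupling of Hájek (1961).

**Proof:** Moving the cut points slightly changes $Y_1$ arbitrarily little in $L^2$. By (11), we may assume that the interval probabilities are rational.

Let $N$ be a large common denominator. Let $\mathcal V$ be the set of vectors in $\mathbb R^N$ whose empirical law is that of $Y_1$. These vectors span the hyperplane of coordinate sum zero.

For each $v\in\mathcal V$ take $L$ components. Choose a single uniform index $I\in\{1,\dots,N\}$, and put the components belonging to $v$ in the interval with mean $v_I$. This chessboard has covariances $v\cdot v'/N$. Realize $1+\varepsilon$ times these covariances with marginals $F$, and average each group of $L$ components.

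The averages are $\le_{cx}X$, so their squares are uniformly integrable. A subsequential weak limit as $L\to\infty$ gives variables with
$$Z_v\le_{cx}X,\qquad EZ_vZ_{v'}=(1+\varepsilon)\,v\cdot v'/N\quad\text{for all }v,v'.$$
A centered vector lies almost surely in the range of its covariance matrix. Hence $Z_v=a\cdot v$ for a random $a$ in the hyperplane, with $E|a|^2=(1+\varepsilon)(N-1)/N$.

Let $v\in\mathcal V$ be ordered like $(Y_1,\dots,Y_N)$, with ties broken at random. It is independent of $a$, so $a\cdot v\le_{cx}X$. The differences $T_k=v_k-Y_k$ are exchangeable, and $ET_1^2\to0$ as $N\to\infty$ by the law of large numbers. Since $\sum a_k=0$,
$$E(a\cdot T)^2=E|a|^2\,(ET_1^2-ET_1T_2)\to0.$$
Rescale $a$ by $\sqrt{N/(N-1)}$ and apply (11). ∎

Let $D(a)=|a|^2-2\|a\|_\infty+1$. This is the squared distance from $a$ to the nearest signed coordinate vector. The next lemma is a stability estimate for the fixed-point equation $a\cdot X\overset{d}{=}X$. Normal mixtures are known to arise as exact solutions; see Caliebe and Rösler (2003). The iteration below is standard in that theory.

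**Lemma 8** *If $F$ is not a normal scale mixture, there is a constant $C_F$ such that*
$$ED(a)\le C_F\,\zeta_2(a\cdot X,X)$$
*for every random vector $a$, of any finite length, with $E|a|^2=1$.*

**Proof:** Write $\Delta=ED(a)$ and $z=\zeta_2(a\cdot X,X)$, and assume $\Delta>0$. Start from $A^{(0)}=(1)$. Obtain $A^{(j+1)}$ by replacing each entry of $A^{(j)}$ by that entry times an independent copy of $a$. Then $E|A^{(j)}|^2=1$. Given $A^{(j)}$, replacing the summand with coefficient $A_i^{(j)}$ costs at most $(A_i^{(j)})^2z$ in $\zeta_2$. Therefore
$$\zeta_2(A^{(j)}\cdot X,X)\le jz.\tag{13}$$

We show that the coefficients become small within $O(1/\Delta)$ steps. Fix $\eta\in(0,1)$; constants with subscript $\eta$ are positive and depend only on $\eta$. The function $g(x)=\exp(-x-x^2/4)$ has $g'<0<g''$ on $[0,\infty)$. With $u=|a|^2$ and $x\ge0$,
$$\prod_kg(xa_k^2)\ge g(xu)\Big(1+\tfrac14x^2u\,(u-\|a\|_\infty^2)\Big).\tag{14}$$
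By Jensen's inequality, the mean of the left side is at least $g(x)$.

For $x\in[\eta,1/\eta]$ we have more:
$$g(xu)-g(x)-xg'(x)(u-1)\ge c_\eta(\sqrt u-1)^2.$$
Indeed, the left side divided by $(\sqrt u-1)^2$ extends to a positive continuous function on $[\eta,1/\eta]\times[0,\infty]$.

Now $D(a)=(\sqrt u-1)^2+2(\sqrt u-\|a\|_\infty)$. The last term is $O(u-\|a\|_\infty^2)$ when $1/2\le u\le2$, and is $O((\sqrt u-1)^2)$ otherwise. Taking expectations in (14), and decreasing $c_\eta$, we get
$$E\prod_kg(xa_k^2)\ge g(x)+c_\eta\Delta\qquad(\eta\le x\le1/\eta).$$

Let $\Phi_j=E\prod_ig\big((A_i^{(j)})^2\big)\in[0,1]$. Let $\mathcal E_j$ be the event that $\|A^{(j)}\|_\infty^2\ge\eta$ and $|A^{(j)}|^2\le1/\eta$. On this event the product is at least $g(1/\eta)$. Its factors evolve independently given $A^{(j)}$, so
$$\Phi_{j+1}-\Phi_j\ge c_\eta\,g(1/\eta)\,\Delta\,P(\mathcal E_j).$$
Thus some $j\le C_\eta/\Delta$ has $P(\mathcal E_j)\le\eta$. For $A=A^{(j)}$, Markov's inequality and (13) give
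$$P(\|A\|_\infty^2\ge\eta)\le2\eta,\qquad\zeta_2(A\cdot X,X)\le C_\eta z/\Delta.$$

If the lemma fails, $z/\Delta$ can be arbitrarily small. We then obtain a sequence of vectors $A$ with $E|A|^2=1$, with $\|A\|_\infty\to0$ in probability, and with $A\cdot X\to X$ in law. Along a subsequence, $|A|$ converges in law to some $S$.

The characteristic function $\chi$ of $F$ satisfies $\chi(s)-e^{-s^2/2}=o(s^2)$ at zero. Comparing products factor by factor gives
$$\chi(s)=\lim E\prod_i\chi(A_is)=\lim Ee^{-s^2|A|^2/2}=Ee^{-s^2S^2/2}.$$
So $F$ is a normal scale mixture, a contradiction. ∎

**Proof of Theorem 6(b):** Suppose the conclusion fails. By monotonicity in $n$, there is a $c>0$ such that
$$\inf_d\gamma(4n,d)\ge\varepsilon:=c/n^2$$
for infinitely many $n$. We let $n\to\infty$ through these values, keeping positive integers $B,M$ and a number $\theta\in(0,1)$ fixed.

*The grid.* Divide $[-B,B]$ into intervals of length $1/M$. Call the central fraction $\theta$ of each a *zone*. Cut each zone into $\lceil n/(2BM)\rceil$ equal pieces, each of length at most $2B\theta/n$. Also cut the line wherever $(1+|x|)^{-\beta/2}\in\{1/n,2/n,\dots,1\}$, a standard treatment of tails in quantization (compare Pierce 1970). For large $n$ there are at most $4n$ intervals.

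Put $R_k=X_k-Y_k$ and $e(x)=C_\beta(1+|x|)^{1+\beta/2}$. For a suitable $C_\beta\ge1$, the mean value theorem gives $n|R_1|\le e(X_1)$ on the bounded intervals. On the two unbounded intervals $n|X_1|\le e(X_1)$. Their contribution to $n^2ER_1^2$ is thus at most their contribution to $Ee(X)^2<\infty$, which tends to zero. Hence the variables $n^2R_1^2$ are uniformly integrable, with mean at most $Ee(X)^2$.

*The linear combination.* Lemma 7 supplies $a$ with $E|a|^2=1+\varepsilon$ and
$$E\varphi(a\cdot Y)\le E\varphi(X)+n^{-3}\|\varphi''\|\tag{15}$$
for convex test functions. For $\|\psi''\|\le1$, apply (15) and (12) to $x^2/2\pm\psi(x)$. Since $E(a\cdot X)^2\ge EX^2$, this gives $\zeta_2(a\cdot X,X)=O(n^{-2})$.

By (11), the same estimate holds for $a/\sqrt{1+\varepsilon}$. Lemma 8 then gives $E\|a\|_\infty=1+O(n^{-2})$.

From here on we use only even test functions. We may therefore permute $a$ and change its overall sign so that $a_1=\|a\|_\infty$. Then
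$$|Ea_1-1|\le\frac{C_1}{n^2},\qquad E\Big[(a_1-1)^2+\sum_{k\ge2}a_k^2\Big]\le\frac{C_1}{n^2},\tag{16}$$
where $C_1$ does not depend on $B$, $M$ or $\theta$.

*The test function.* Let $w$ equal $1/\theta$ on the zones, $0$ on the rest of $[-B,B]$, and $1$ outside $[-B,B]$. Let $\varphi$ be even with $\varphi''=w$, and put $\rho(x)=\varphi(x)-x^2/2$. Then $|\rho'|\le1/M$ and $|\rho''|\le1/\theta$. Consequently $\rho''\to0$ in the weak-star topology of $L^\infty$ as $M\to\infty$.

Set $\Gamma(\alpha,\tau)=E\rho((1+\alpha)X+\tau)$. Both its partial derivatives are bounded by $1/M$. We claim that, for all real $\alpha,\tau$,
$$|\Gamma(\alpha,\tau)-\Gamma(0,0)-\nabla\Gamma(0,0)\cdot(\alpha,\tau)|\le b_M(\alpha^2+\tau^2),\tag{17}$$
where $b_M\to0$ as $M\to\infty$ with $B,\theta$ fixed.

Outside the square $|\alpha|,|\tau|\le1/2$, the gradient bound gives this with constant $8/M$. Inside it, Taylor's formula reduces the claim to uniform convergence to zero of
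$$E[X^j\rho''((1+\alpha)X+\tau)],\qquad j=0,1,2.$$
These are integrals of $\rho''$ against translates and dilates of $x^jf(x)$ that form a compact subset of $L^1$. A bounded weak-star null sequence converges uniformly on such a set. This proves (17).

Apply (17) with $\alpha=a_1-1$ and $\tau=\sum_{k\ge2}a_kX_k$, and note that $E\tau=0$. By (16),
$$n^2\big(E\varphi(a\cdot X)-E\varphi(X)\big)\ge\frac c2-C_1\Big(\frac1M+b_M\Big).\tag{18}$$

*The effect of discretization.* Pass from $a\cdot Y$ to $a\cdot X$ by adding first $a_1R_1$ and then $\sum_{k\ge2}a_kR_k$. By (12) and (16), the second addition changes the mean of $\varphi$ by $O(n^{-4}/\theta)$.

The first addition has conditional mean zero. It therefore increases the mean of $\varphi$ by at most $\frac12E[a_1^2R_1^2w^*]$, where $w^*$ is the supremum of $w$ between $a\cdot Y$ and $a\cdot Y+a_1R_1$. Both endpoints differ from $X_1$ by $o(1)$ in probability, and $w$ is almost surely constant near $X_1$. So $P(w^*\ne w(X_1))\to0$. Also $a_1^2\to1$ in $L^1$, and $a_1$ is independent of $R_1$. Uniform integrability now gives
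$$\limsup_n n^2\big(E\varphi(a\cdot X)-E\varphi(a\cdot Y)\big)\le2B^2\theta+\tfrac12E[e(X)^2;|X|>B].\tag{19}$$

Together, (15), (18) and (19) imply
$$\frac c2\le\tfrac12E[e(X)^2;|X|>B]+2B^2\theta+C_1\Big(\frac1M+b_M\Big).$$
Choosing $B$ large, then $\theta$ small, and then $M$ large gives a contradiction. ∎

To summarize, with free cut points a clearance of $c/n^2$

- holds in each fixed dimension, for all marginals with densities and finite variances,
- holds with $c$ independent of the dimension for a common normal, Laplace or finite-variance Student marginal, but
- does not hold with such a $c$ for a common uniform, beta, gamma or lognormal marginal, since a normal scale mixture with a density is symmetric and unbounded.

We have not closed the factor $\log d$ between Theorems 1(b) and 3(a), and we do not know whether the moment assumption in Theorem 6(b) can be removed.
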